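\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.2cm]{geometry}
\usepackage[hidelinks]{hyperref}

\newtheorem{Condition}{Condition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\DD}{\mathcal{D}}
\newcommand{\NN}{\mathcal{N}}
\newcommand{\UU}{\mathcal{U}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\ml}{\widehat{\theta}_n}
\newcommand{\hh}{\widehat{h}_n}

\begin{document}
\title{Maximum likelihood for Gaussian processes with functional inputs\\
under arbitrarily strong dependence}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study maximum likelihood estimation of the covariance parameters of a Gaussian process with inputs in a Hilbert space. The existing increasing-domain theory requires summable covariances, and separated inputs that lie close to a finite-dimensional subspace. We remove these requirements, and keep only smoothness in the parameter, a lower bound on the eigenvalues, and identifiability. The estimator is then $\sqrt n$-consistent, with Gaussian tails. It is asymptotically normal and efficient if the mean squared covariance tends to zero, however slowly, and this threshold is sharp. With no decay at all, the limit can be a normal mixture. Even then, we prove that normalization by the observed information gives a standard normal limit and that Wilks' theorem holds, outside a set of parameters of vanishing Lebesgue measure. We also determine how accurately the inputs must be approximated for normality to persist.
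\end{abstract}

\section{Introduction}

Gaussian processes (GPs) are a standard model for computer codes whose inputs are curves. Their covariance function is usually chosen in a parametric family by maximum likelihood (ML). Since the data come from a single realization, the accuracy of the ML estimator is governed by the dependence between the observations.

For vector inputs, consistency and normality under increasing-domain asymptotics go back to Mardia and Marshall~\cite{MM}, who built on~\cite{Sweeting}; see also~\cite{Bachoc14,FH}, and~\cite{BGLV} for distribution inputs. The work closest to ours is that of Reding, L\'opez-Lopera and Bachoc~\cite{RLB}, who treat inputs in a Hilbert space. Their main result \cite[Theorem~4.9]{RLB} assumes that the inputs are separated and that, apart from finitely many coordinates, they lie in a fixed Hilbert cube. This gives the design an effective dimension $d_0$. The kernel must be stationary, and it must decay, together with three derivatives in the parameter, like $\|f-g\|^{-\gamma}$ with $\gamma>d_0$. As in the earlier works, these assumptions serve to bound the largest eigenvalue of the covariance matrix.

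Results for stronger dependence rely on additional structure. For regularly sampled time series, long memory is handled through Toeplitz matrices and power-law bounds on the spectral density~\cite{Dahlhaus,LRR,TYZ}; see~\cite{CM} for arrays. Under fixed-domain asymptotics in $\R^d$, recent theories cover spectral densities with a power-law expansion~\cite{Castruccio} and the squared exponential (SE) kernel with noise~\cite{QBL}. These works include situations that we do not treat, such as vanishing spectral densities and rates slower than $\sqrt n$. They do not apply to general kernels and designs in a Hilbert space.

We show that summability is not needed. We assume that the kernel has bounded derivatives in the parameter, that the eigenvalues are bounded below, and that the parameter is identifiable at the rate $\sqrt n$. The hypotheses of~\cite{RLB} imply all three. We make no assumption of stationarity, separation or dimension, and we obtain the following results.
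\begin{itemize}
\item The ML estimator is $\sqrt n$-consistent, with Gaussian tails (Theorem~\ref{th:cons}).
\item The central limit theorem of~\cite{RLB} holds, together with efficiency and convergence of moments, when the largest eigenvalue is $o(n)$ instead of $O(1)$ (Theorem~\ref{th:norm}). The order $o(n)$ is sharp (Example~\ref{ex:mixed}). For Mat\'ern and rational quadratic kernels, no bound on the largest eigenvalue is needed.
\item For general kernels with no such bound, the studentized estimator is asymptotically standard normal and the likelihood ratio statistic is asymptotically $\chi^2$, outside a set of parameters whose measure tends to zero (Theorem~\ref{th:mixed}). Exceptional parameters do exist (Example~\ref{ex:exception}).
\item For inputs known up to an error $b_n$, normality in the setting of~\cite{RLB} holds if $\sqrt n\,b_n\to0$ and can fail otherwise. This corrects \cite[Theorem~5.4]{RLB}, which asks only for $b_n\to0$.
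\end{itemize}

Our proofs use the positivity of the covariance matrices at neighboring parameters in place of summability. The scalar form of this idea is Glaeser's inequality~\cite{Glaeser}. We localize the estimator by the Hellinger method of Ibragimov and Has'minskii~\cite{IH}, a version of which is also used in~\cite{QBL}, and we treat the log-likelihood as a random $C^2$ function as in~\cite{Geyer}. Mixed normal limits are studied in~\cite{Jeganathan,LCY}, where it is known that locally quadratic likelihoods are typically mixed normal at almost every parameter. Here the likelihood need not be locally quadratic. The main new step, Lemma~\ref{lem:rigid}, is what makes it so at most parameters.

Section~\ref{sec:gp} fixes the notation and Section~\ref{sec:cond} states the conditions. The main theorems are in Section~\ref{sec:main}, and approximated inputs are treated in Section~\ref{sec:noisy}. Section~\ref{sec:ex} contains the counterexamples and Section~\ref{sec:concl} concludes. The lemmas are proved in Appendices~A and~B.

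\section{Gaussian processes with functional inputs}\label{sec:gp}

\subsection{Generalities}

Let $\HH$ be a real separable Hilbert space with norm $\|\cdot\|$, for instance $L^2([0,1])$. The Euclidean norm is $|\cdot|$. For a matrix $X$, we write $\sigma_1(X)\ge\sigma_2(X)\ge\cdots$ for the singular values, and $\|X\|_\op$, $\|X\|_F$, $\|X\|_*$ for the operator, Frobenius and nuclear norms. The order on symmetric matrices is $\preceq$, and $\Rightarrow$ is convergence in law. The constants $c,C>0$ may change from line to line and never depend on $n$. All statements are for $n$ large enough.

For $z\sim\NN(0,I_n)$, we put $q(X)=z^\top Xz-\tr X$. We use the standard bound
\begin{equation}\label{eq:chaos}
(\E|q(X)|^m)^{1/m}\le C_m\|X\|_F,\qquad m\ge1 .
\end{equation}

\subsection{Gaussian processes}

Let $\{K_\theta;\theta\in\Theta\}$ be a family of covariance functions on $\HH$, where $\Theta\subset\R^p$ is compact and convex. (Convexity is also used in~\cite{RLB}, through the mean value inequality.) Let $Y$ be a centered GP with covariance $K_{\theta_0}$, where $\theta_0$ is interior to $\Theta$. We observe $y=(Y(f_1),\dots,Y(f_n))^\top$ at deterministic inputs, which may depend on $n$. We write $R_\theta=(K_\theta(f_i,f_j))_{i,j\le n}$ and $\partial_k=\partial/\partial\theta_k$.

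\paragraph{Maximum likelihood.} The ML estimator $\ml$ is any measurable minimizer over $\Theta$ of
\[
\LL_n(\theta)=\frac1n\ln\det R_\theta+\frac1n y^\top R_\theta^{-1}y .
\]
The Fisher information is $nM_n$, where
$(M_n)_{kl}=\frac1{2n}\tr(R_{\theta_0}^{-1}\,\partial_kR_{\theta_0}\,R_{\theta_0}^{-1}\,\partial_lR_{\theta_0})$.

\paragraph{Bhattacharyya distance.} Let $\phi_\theta$ be the density of $\NN(0,R_\theta)$, and let $\DD_n(\theta)=-\ln\int\sqrt{\phi_\theta\phi_{\theta_0}}$. With $G=R_\theta+R_{\theta_0}$ and $W=G^{-1/2}(R_\theta-R_{\theta_0})G^{-1/2}$, Gaussian integration gives
\begin{equation}\label{eq:bhat}
\DD_n(\theta)=-\tfrac14\ln\det(I-W^2)\ge\tfrac14\|W\|_F^2 .
\end{equation}
In particular, for fixed $n$,
\begin{equation}\label{eq:bhatloc}
\DD_n(\theta_0+t)=\tfrac n8\,t^\top M_nt+o(|t|^2)\qquad\text{as }t\to0 .
\end{equation}

\section{Sufficient conditions}\label{sec:cond}

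Our first condition is what remains of \cite[Conditions~3.3, 3.7 and~3.8]{RLB} when stationarity and decay are deleted. The second is \cite[Condition~3.4]{RLB}. It holds for any distinct inputs if the kernel has a nugget that is bounded below.

\begin{Condition}\label{c:smooth}
The functions $\theta\mapsto K_\theta(f_i,f_j)$ are of class $C^3$ on $\Theta$. They are bounded, together with their derivatives up to order three, uniformly in $n,i,j$.
\end{Condition}

\begin{Condition}\label{c:eig}
We have $R_\theta\succeq cI$ for all $\theta\in\Theta$.
\end{Condition}

The only upper bounds at our disposal are therefore the trivial ones:
\begin{equation}\label{eq:trivial}
\tr R_\theta\le Cn,\qquad \|\partial^\alpha R_\theta\|_\op\le\|\partial^\alpha R_\theta\|_F\le Cn\quad(|\alpha|\le3).
\end{equation}
The third condition expresses identifiability.

\begin{Condition}\label{c:id}
We have $\DD_n(\theta)\ge cn|\theta-\theta_0|^2$ for all $\theta\in\Theta$.
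\end{Condition}

Up to an additive constant, this condition is necessary for the conclusion of Theorem~\ref{th:cons}. Indeed, suppose that an estimator satisfies~\eqref{eq:tail} both when $\theta_0$ is the true parameter and when $\theta$ is. Splitting the integral according to which of the two is closer to the estimator, and using the Cauchy--Schwarz inequality, gives $e^{-\DD_n(\theta)}\le Ce^{-cn|\theta-\theta_0|^2}$. Note also that $\DD_n$ can only increase when observations are added. It is thus enough to check Condition~\ref{c:id} on a fixed fraction of the inputs.

The last condition is needed only for normality with a deterministic normalization.

\begin{Condition}\label{c:erg}
One of the following holds.
\begin{enumerate}
\item[(a)] For each $\theta$ in a neighborhood of $\theta_0$, we have $n^{-2}\sum_{i,j=1}^nK_\theta(f_i,f_j)^2\to0$.
\item[(b)] There are a finite measure $\mu$, covariance functions $\kappa_s$ bounded by $1$, and functions $w_{kl}\in L^1(\mu)$ such that $K_{\theta_0}=\int\kappa_s\,\mu(ds)$ and $\partial_k\partial_lK_{\theta_0}=\int\kappa_s\,w_{kl}(s)\,\mu(ds)$ for all $k,l$.
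\end{enumerate}
\end{Condition}

By~\eqref{eq:trivial}, part (a) is equivalent to $\|R_\theta\|_\op=o(n)$. For a stationary Gaussian sequence it is the classical criterion for ergodicity. It holds if $K_\theta(f,g)\to0$ as $\|f-g\|\to\infty$, at any rate, and if for each $r$ only $o(n^2)$ pairs of inputs are within distance $r$.

Part (b) does not involve the design. It holds for the rational quadratic and Mat\'ern families with all parameters unknown, since these are mixtures of $e^{-s\|f-g\|^2}$ with gamma and inverse gamma densities. A positive nugget adds an atom to $\mu$.

The next two lemmas compare our conditions with those of~\cite{RLB} and give a practical criterion for identifiability.

\begin{lemma}\label{lem:contain}
The hypotheses of \cite[Theorem~4.9]{RLB} imply Conditions~\ref{c:smooth}, \ref{c:eig}, \ref{c:id} and~\ref{c:erg}(a).
\end{lemma}

\begin{lemma}\label{lem:sv}
Assume Conditions~\ref{c:smooth} and~\ref{c:eig}. Suppose that, for some $\beta\in(0,1)$, we have $\sigma_{\lceil\beta n\rceil}(R_\theta-R_{\theta_0})\ge\beta|\theta-\theta_0|$ for all $\theta\in\Theta$. Then Condition~\ref{c:id} holds.
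\end{lemma}

We illustrate the conditions with a long-memory version of the perturbed grid of \cite[Example~3.2]{RLB}. The perturbations need not lie in a compact set. The exponent $\theta_3$ is unknown and can be arbitrarily small, whereas summability would require $2\theta_3>d$.

\begin{example}\label{ex:grid}
Identify $\R^d$ with a subspace of $\HH$. Let $x_1,\dots,x_n$ be distinct points of $\mathbb Z^d$ that include $\{1,\dots,\lfloor n^{1/d}\rfloor\}^d$, and let $\|f_i-x_i\|\le\delta<1/2$. Let
\[
K_\theta(f,g)=F_\theta(\|f-g\|),\qquad F_\theta(r)=\theta_1(1+\theta_2r^2)^{-\theta_3},\qquad\Theta\subset(0,\infty)^3 .
\]
Then Conditions~\ref{c:smooth} to~\ref{c:erg} hold at every interior $\theta_0$.
\end{example}

\begin{proof}
We have $R_\theta=\int_0^\infty G_s\,\pi_\theta(s)\,ds$, where $G_s=(e^{-s\|f_i-f_j\|^2})_{i,j}$ and $\pi_\theta/\theta_1$ is the gamma density with shape $\theta_3$ and scale $\theta_2$. The derivatives of $\pi_\theta$ in $\theta$ have integrable envelopes on $\Theta$. This gives Conditions~\ref{c:smooth} and~\ref{c:erg}(b). Since $\|f_i-f_j\|\ge(1-2\delta)|x_i-x_j|$, the off-diagonal row sums of $G_s$ are bounded for $s\ge\varepsilon>0$, and are at most $1/2$ for large $s$. The latter fact gives Condition~\ref{c:eig}.

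For $0<r_1<r_2$, the map $\theta\mapsto(F_\theta(0),F_\theta(r_1),F_\theta(r_2))$ is an injective immersion. Indeed, it determines $\theta_1$ and the ratio $\ln(1+\theta_2r_2^2)/\ln(1+\theta_2r_1^2)$. This ratio has a negative derivative in $\theta_2$, because $x/((1+x)\ln(1+x))$ is strictly decreasing. Hence $\theta_2$, and then $\theta_3$, are recovered smoothly. By compactness, the map has a Lipschitz inverse on the image of $\Theta$, uniformly for $|r_1-1|\le2\delta$ and $|r_2-3|\le2\delta$.

Let $X=(R_\theta-R_{\theta_0})/|\theta-\theta_0|$. The grid contains at least $cn$ disjoint triples $\{x,x+e_1,x+3e_1\}$. By the previous paragraph, the diagonal block of $X$ indexed by each triple has an entry of modulus at least $c$. The nuclear norm of a matrix is at least the sum of those of disjoint diagonal blocks, so $\|X\|_*\ge3an$ for a constant $a>0$.

Now split the integral at a small $\varepsilon$. This gives $X=X_1+X_2$ with $\|X_1\|_*\le n\int_0^\varepsilon\sup_\Theta|\nabla_\theta\pi_\theta|\le an$ and $\|X_2\|_\op\le C_\varepsilon$. For $m=\lceil an/C_\varepsilon\rceil$, the sum of the $m-1$ largest singular values of $X$ is thus at most $2an$. Hence $\sigma_m(X)\ge a$, and Lemma~\ref{lem:sv} applies.
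\end{proof}

\section{Asymptotic results}\label{sec:main}

We work in local coordinates. Under Condition~\ref{c:id}, \eqref{eq:bhatloc} gives $M_n\succeq cI_p$. Let $T_n$ be the upper triangular Cholesky factor of the information, so that $T_n^\top T_n=nM_n$ and $\|T_n^{-1}\|_\op\le C/\sqrt n$. The convex set $\UU_n=T_n(\Theta-\theta_0)$ eventually contains any given ball. For $h\in\UU_n$, define
\[
\theta(h)=\theta_0+T_n^{-1}h,\qquad \Sigma_h=R_{\theta_0}^{-1/2}R_{\theta(h)}R_{\theta_0}^{-1/2},\qquad \ell_n(h)=\tfrac n2\big(\LL_n(\theta_0)-\LL_n(\theta(h))\big).
\]
Thus $\ell_n(h)$ is the log-likelihood ratio of $\NN(0,\Sigma_h)$ to $\NN(0,I)$ at the standard Gaussian vector $z=R_{\theta_0}^{-1/2}y$. It is maximal at $\hh=T_n(\ml-\theta_0)$.

By~\eqref{eq:trivial} and Condition~\ref{c:eig}, the second and third derivatives of $h\mapsto\Sigma_h$ have Frobenius norms at most $C$ and $C/\sqrt n$ respectively. Taylor's formula therefore reads
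\begin{equation}\label{eq:taylor}
\|\Sigma_h-I-A(h)-B(h)\|_F\le C|h|^3/\sqrt n,\qquad\|A(h)\|_F^2=2|h|^2,\qquad\|B(h)\|_F\le C|h|^2,
\end{equation}
where $A(h)$ is the linear term and $B(h)$ is the quadratic term. The equality in~\eqref{eq:taylor} is the definition of $M_n$. Explicitly, with $t=T_n^{-1}h$,
\begin{equation}\label{eq:B}
B(h)=\tfrac12R_{\theta_0}^{-1/2}\Big(\sum_{k,l}t_kt_l\,\partial_k\partial_lR_{\theta_0}\Big)R_{\theta_0}^{-1/2},\qquad|t|\le C|h|/\sqrt n .
\end{equation}

\subsection{Asymptotic consistency}

The first lemma replaces the usual bound on the largest eigenvalue. The second is a maximal inequality in the style of~\cite{IH}.

\begin{lemma}\label{lem:compare}
Assume Conditions~\ref{c:smooth} and~\ref{c:eig}, and let $\Theta'$ be a compact subset of the interior of $\Theta$. For $\theta'\in\Theta'$, $\theta\in\Theta$ and $\omega=1+n|\theta-\theta'|^2$, we have
\[
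R_\theta\preceq C\omega R_{\theta'},\qquad R_{\theta'}\preceq C\omega R_\theta,\qquad\|\partial_k(R_{\theta'}^{-1})\|_\op\le C\sqrt n .
\]
\end{lemma}

\begin{lemma}\label{lem:max}
Let $\mathcal S$ be a subset of a ball of radius $\rho$ in $\R^p$. Let $(\Gamma_h)_{h\in\mathcal S}$ be $n\times n$ matrices with $\Gamma_h\succeq\lambda I$ and $\|\Gamma_h-\Gamma_{h'}\|_F\le\lambda L|h-h'|$, where $\lambda>0$. Let $Z_h$ be the density of $\NN(0,\Gamma_h)$ with respect to a nondegenerate Gaussian law $\PP$. If $\E Z_h^{1/2}\le e^{-b}$ on $\mathcal S$, with $b\ge0$, then
\[
\PP\Big(\sup_{h\in\mathcal S}Z_h\ge1\Big)\le C_p(1+L\rho)^{2p}e^{-b/2}.
\]
\end{lemma}

\begin{theorem}\label{th:cons}
Under Conditions~\ref{c:smooth} to~\ref{c:id}, we have
\begin{equation}\label{eq:tail}
\PP\big(\sqrt n\,|\ml-\theta_0|\ge x\big)\le Ce^{-cx^2},\qquad x\ge0 .
\end{equation}
In particular, $\ml\to\theta_0$ almost surely. Moreover, every moment of $\sqrt nM_n^{1/2}(\ml-\theta_0)$ is bounded in $n$.
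\end{theorem}

\begin{proof}
Let $h\in\UU_n$, $\DD=\DD_n(\theta(h))$ and $\omega=1+n|\theta(h)-\theta_0|^2$. By Condition~\ref{c:id}, $\omega\le C(1+\DD)$. By Lemma~\ref{lem:compare}, the eigenvalues $\lambda_i$ of $\Sigma_h$ lie in $[(C\omega)^{-1},C\omega]$. The eigenvalues of the matrix $W$ in~\eqref{eq:bhat} are $(\lambda_i-1)/(\lambda_i+1)$, so $\|\Sigma_h-I\|_F\le C\omega\DD^{1/2}$. Taylor's formula in $\theta$ and~\eqref{eq:trivial} give $\|\Sigma_h-I-A(h)\|_F\le C\omega$. Since $\|A(h)\|_F=\sqrt2|h|$, we obtain
\begin{equation}\label{eq:hD}
|h|\le C\big(1+\DD_n(\theta(h))\big)^{3/2}.
\end{equation}

For an integer $j\ge1$, let $\mathcal S_j=\{h\in\UU_n:j\le\DD_n(\theta(h))<j+1\}$. On this set, $|h|\le Cj^{3/2}$ and $\Sigma_h\succeq(Cj)^{-1}I$. On $\UU_n$, the first derivatives of $\Sigma_h$ have Frobenius norm at most $C(1+|h|)$. Hence Lemma~\ref{lem:max} applies with $\rho=Cj^{3/2}$, $L=Cj^{5/2}$ and $b=j$. As $\ell_n(\hh)\ge0$, it gives $\PP(\hh\in\mathcal S_j)\le Cj^{8p}e^{-j/2}$. Summing over $j$ yields
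\[
\PP(\DD_n(\ml)\ge x)\le Ce^{-x/3},\qquad x\ge0 .
\]
Now Condition~\ref{c:id} gives~\eqref{eq:tail}, and the Borel--Cantelli lemma gives almost sure convergence. The moment bound follows from~\eqref{eq:hD}, because $|\sqrt nM_n^{1/2}(\ml-\theta_0)|=|\hh|$.
\end{proof}

Consistency alone needs less. Lemma~\ref{lem:max} applies to the matrices $R_\theta$ themselves, with $L=Cn$. Hence $\ml\to\theta_0$ almost surely under Condition~\ref{c:eig}, provided that the first derivatives of the kernel are bounded and $\inf_{|\theta-\theta_0|\ge\alpha}\DD_n(\theta)/\ln n\to\infty$ for all $\alpha>0$. By~\eqref{eq:bhat}, this contains \cite[Theorem~4.6]{RLB}.

\subsection{Asymptotic normality}

The following lemma describes a structure that makes the log-likelihood quadratic. Given orthogonal projectors $P=P_n$ and $Q=I-P$ in $\R^n$, we write $A(h)=S(h)+N(h)+N(h)^\top$, where
\[
S(h)=PA(h)P+QA(h)Q,\qquad N(h)=PA(h)Q .
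\]
We define a random vector $\xi_n$ and a random symmetric matrix $J_n$ by
\[
h^\top\xi_n=\tfrac12q(A(h)),\qquad h^\top J_nh=\tfrac12\|S(h)\|_F^2+|N(h)z|^2 .
\]
By~\eqref{eq:chaos} and~\eqref{eq:taylor}, both have bounded moments of all orders, and $\E J_n=I_p$.

\begin{lemma}\label{lem:lamn}
Assume Conditions~\ref{c:smooth} to~\ref{c:id}. Suppose that, for every $h\in\R^p$,
\begin{equation}\label{eq:structure}
\|S(h)\|_\op\to0\qquad\text{and}\qquad\|B(h)-N(h)N(h)^\top\|_F\to0 .
\end{equation}
\begin{enumerate}
\item[(i)] The function $\ell_n(h)-h^\top\xi_n+\frac12h^\top J_nh$ tends to zero in probability in the $C^2$ norm of every ball. Moreover, $J_n\hh=\xi_n+o_\PP(1)$.
\item[(ii)] Every subsequence has a further subsequence along which
\[
\big(J_n,\ \hh,\ -\nabla^2\ell_n(\hh),\ 2\ell_n(\hh)\big)\Rightarrow\big(J,\ J^{-1/2}\zeta,\ J,\ |\zeta|^2\big).
\]
Here $J$ is almost surely positive definite, $\E J=I_p$, and $\zeta\sim\NN(0,I_p)$ is independent of $J$.
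\end{enumerate}
\end{lemma}

For the next theorem we need only the case $P=0$.

\begin{theorem}\label{th:norm}
Under Conditions~\ref{c:smooth} to~\ref{c:erg}, we have
\begin{equation}\label{eq:clt}
\sqrt n\,M_n^{1/2}(\ml-\theta_0)\Rightarrow\NN(0,I_p),
\end{equation}
and all moments converge. The model is locally asymptotically normal and $\ml$ is efficient, in the sense that $\ell_n(h)=h^\top\xi_n-|h|^2/2+o_\PP(1)$, $\xi_n\Rightarrow\NN(0,I_p)$ and $\hh=\xi_n+o_\PP(1)$.
\end{theorem}

\begin{proof}
We first show that $\|B(h)\|_F\to0$. For a unit vector $u\in\R^p$ and small $s>0$, \eqref{eq:trivial} gives
\begin{equation}\label{eq:diff}
\Big\|\sum_{k,l}u_ku_l\,\partial_k\partial_lR_{\theta_0}-\frac{R_{\theta_0+su}+R_{\theta_0-su}-2R_{\theta_0}}{s^2}\Big\|_F\le Cns .
\end{equation}
Under Condition~\ref{c:erg}(a), the difference quotient has Frobenius norm $o(n)$ for fixed $s$ and $u$. Letting $s\to0$ and polarizing, we get $\|\partial_k\partial_lR_{\theta_0}\|_F=o(n)$. The claim then follows from~\eqref{eq:B}.

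Under Condition~\ref{c:erg}(b), split the integral that defines $\partial_k\partial_lR_{\theta_0}$ according to whether $|w_{kl}|\le\Lambda$. The first part lies between $-\Lambda R_{\theta_0}$ and $\Lambda R_{\theta_0}$. We bound the second part entry by entry, and obtain
\[
\frac1n\big\|R_{\theta_0}^{-1/2}\,\partial_k\partial_lR_{\theta_0}\,R_{\theta_0}^{-1/2}\big\|_F\le\frac\Lambda{\sqrt n}+C\int_{\{|w_{kl}|>\Lambda\}}|w_{kl}|\,d\mu .
\]
With $\Lambda=n^{1/4}$, the claim follows again.

Next we use positivity. For each fixed $s\in\R$, \eqref{eq:taylor} gives $0\preceq\Sigma_{sh}=I+sA(h)+o(1)$ in operator norm. Using both signs of $s$, we get $\limsup\|A(h)\|_\op\le1/|s|$ for all $s\neq0$. Hence $\|A(h)\|_\op\to0$.

Thus~\eqref{eq:structure} holds with $P=0$, in which case $J_n=I_p$. Lemma~\ref{lem:lamn} gives the two expansions and $\hh\Rightarrow\NN(0,I_p)$. Since $\sqrt nM_n^{1/2}T_n^{-1}$ is a deterministic orthogonal matrix, \eqref{eq:clt} follows. The moments converge by Theorem~\ref{th:cons}.
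\end{proof}

\subsection{Asymptotic mixed normality}

We now drop Condition~\ref{c:erg}. The term $B(h)$ is then no longer negligible. The relevant property turns out to be that the precision matrix is almost constant on the scale $n^{-1/2}$:
\begin{equation}\label{eq:stable}
\sup_{|u|\le r}\big\|R_{\theta_0+u/\sqrt n}^{-1}-R_{\theta_0}^{-1}\big\|_\op\to0\qquad\text{for every }r>0 .
\end{equation}
Lemma~\ref{lem:compare} only bounds this quantity by $Cr$. The next lemma shows that positivity forces it to vanish at most parameters, for every kernel and every design.

\begin{lemma}\label{lem:rigid}
Under Conditions~\ref{c:smooth} and~\ref{c:eig}, every subsequence has a further subsequence along which~\eqref{eq:stable} holds for Lebesgue almost every $\theta_0\in\Theta$.
\end{lemma}

Let $\widehat T_n$ be the upper triangular Cholesky factor of the observed information, so that $\widehat T_n^\top\widehat T_n=\frac n2\nabla^2\LL_n(\ml)$. We set $\widehat T_n=I_p$ if this matrix is not positive definite. We consider the two limits
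\begin{equation}\label{eq:student}
\widehat T_n(\ml-\theta_0)\Rightarrow\NN(0,I_p),\qquad n\big(\LL_n(\theta_0)-\LL_n(\ml)\big)\Rightarrow\chi^2_p .
\end{equation}
Let $d_n(\theta_0)$ be the sum of the Kolmogorov distances between the laws of these two statistics under $\theta_0$ and the stated limits.

\begin{theorem}\label{th:mixed}
Assume Conditions~\ref{c:smooth} and~\ref{c:eig}.
\begin{enumerate}
\item[(i)] If Condition~\ref{c:id} and~\eqref{eq:stable} hold at $\theta_0$, then~\eqref{eq:student} holds. In this case, \eqref{eq:clt} holds if and only if $\sup_{|h|=1}\|A(h)\|_\op\to0$.
\item[(ii)] If Condition~\ref{c:id} holds at almost every $\theta_0$, with constants that may depend on $\theta_0$, then
\[
\int_\Theta d_n(\theta_0)\,d\theta_0\to0 .
\]
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Step 1: choice of the projectors.} By~\eqref{eq:stable} and a diagonal argument, there is $\Lambda_n\to\infty$ such that $\Lambda_n\|R_{\theta(h)}^{-1}-R_{\theta_0}^{-1}\|_\op\to0$ for every $h$. Let $P$ be the spectral projector of $R_{\theta_0}$ for the eigenvalues at most $\Lambda_n$. Fix $h$ and omit it from $A,B,N,S$. From $\Sigma_h^{-1}-I=R_{\theta_0}^{1/2}(R_{\theta(h)}^{-1}-R_{\theta_0}^{-1})R_{\theta_0}^{1/2}$ and from~\eqref{eq:B}, we get
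\begin{equation}\label{eq:PQ}
\|P\Sigma_h^{-1}P-P\|_\op\to0,\qquad\|BQ\|_F\le C|h|^2\Lambda_n^{-1/2}\to0 .
\end{equation}

\emph{Step 2: proof of~\eqref{eq:structure}.} In this step, $o(1)$ refers to the operator norm. For each $s\in\R$ we have $0\preceq Q\Sigma_{sh}Q=Q+sQAQ+o(1)$. Therefore $QAQ=o(1)$, and
\[
Q\Sigma_hQ=Q+o(1),\qquad P\Sigma_hQ=N+o(1),\qquad P\Sigma_hP=P+PAP+B+o(1).
\]
On the range of $P$, the inverse of $P\Sigma_h^{-1}P$ is the Schur complement of the block $Q\Sigma_hQ$ in $\Sigma_h$. This complement equals $P+PAP+B-NN^\top+o(1)$. By~\eqref{eq:PQ},
\[
PAP+(B-NN^\top)=o(1).
\]
The first term is odd in $h$ and the second is even, so each of them is $o(1)$. In particular, $\|S\|_\op\to0$.

It remains to show that $X=B-NN^\top$ tends to zero in Frobenius norm. The difference quotient in~\eqref{eq:diff} has nuclear norm at most $Cn/s^2$, and $\|NN^\top\|_*\le|h|^2$. By~\eqref{eq:B}, we can thus write $X=X_1+X_2$ with $\|X_1\|_*\le C/s^2$ and $\|X_2\|_F\le Cs$. Then
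\[
\|X\|_F^2=\tr(XX_1)+\tr(XX_2)\le Cs^{-2}\|X\|_\op+Cs\|X\|_F .
\]
Hence $\limsup\|X\|_F\le Cs$ for every small $s$, which proves~\eqref{eq:structure}.

\emph{Step 3: proof of (i).} We argue along the subsequences of Lemma~\ref{lem:lamn}. The likelihood ratio statistic is $2\ell_n(\hh)$, which converges to $|\zeta|^2$. The observed information is $T_n^\top\widehat J_nT_n$, where $\widehat J_n=-\nabla^2\ell_n(\hh)$. Writing $\operatorname{ch}$ for the upper triangular Cholesky factor, we have $\widehat T_n=\operatorname{ch}(\widehat J_n)T_n$ with probability tending to one. Hence
\[
\widehat T_n(\ml-\theta_0)\Rightarrow\operatorname{ch}(J)J^{-1/2}\zeta .
\]
The matrix $\operatorname{ch}(J)J^{-1/2}$ is orthogonal and independent of $\zeta$. This proves~\eqref{eq:student}.

If~\eqref{eq:clt} holds, then $\E\tr J^{-1}=\E|J^{-1/2}\zeta|^2=p$ for every limit $J$. The positive semidefinite matrix $J+J^{-1}-2I_p$ then has expected trace zero, so $J=I_p$. Conversely, if every limit $J$ equals $I_p$, then~\eqref{eq:clt} holds. As $J_n$ has mean $I_p$ and bounded moments, \eqref{eq:clt} is therefore equivalent to
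\[
\operatorname{Var}(h^\top J_nh)=2\|N(h)^\top N(h)\|_F^2\to0\qquad\text{for all }h .
\]
Since $\|N(h)\|_F\le|h|$, this means that $\|N(h)\|_\op\to0$. By Step~2, this is equivalent to $\|A(h)\|_\op\to0$, and by linearity the convergence is uniform over $|h|=1$.

\emph{Step 4: proof of (ii).} Steps 1 to 3 apply along any subsequence. By Lemma~\ref{lem:rigid}, every subsequence thus has a further subsequence along which $d_n\to0$ almost everywhere. Since $d_n\le2$, dominated convergence completes the proof.
\end{proof}

\section{Asymptotic results with noisy inputs}\label{sec:noisy}

Suppose that $y$ is still generated at $f_1,\dots,f_n$, but that the likelihood is computed at approximations $\widetilde f_1,\dots,\widetilde f_n$. We denote by $\widetilde R_\theta$, $\widetilde M_n$ and $\widetilde\theta_n$ the resulting covariance matrix, normalized information and estimator. We put $b_n=\max_i\|f_i-\widetilde f_i\|$.

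\begin{theorem}\label{th:noisy}
Assume that the approximated inputs satisfy Conditions~\ref{c:smooth} to~\ref{c:erg}, and that one of the following holds.
\begin{enumerate}
\item[(a)] We have $\|R_{\theta_0}-\widetilde R_{\theta_0}\|_F\to0$.
\item[(b)] We have $\sqrt n\,b_n\to0$, each of the two designs consists of distinct points, and $K_{\theta_0}(f,g)=\overline K(f,g)+\tau^2\mathbf 1_{\{f=g\}}$. Here $\tau>0$, and $\overline K$ is the covariance of a centered GP $\overline Y$ with $\E(\overline Y(f)-\overline Y(g))^2\le C\|f-g\|^2$.
\end{enumerate}
Then $\sqrt n\,\widetilde M_n^{1/2}(\widetilde\theta_n-\theta_0)\Rightarrow\NN(0,I_p)$.
\end{theorem}

\begin{proof}
By Theorem~\ref{th:norm}, the conclusion would hold if $y$ had law $\NN(0,\widetilde R_{\theta_0})$. By Pinsker's inequality, it suffices to show that the Kullback--Leibler divergence of the true law from this one tends to zero.

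In case (a), the divergence is $\frac12\sum_i(\lambda_i-1-\ln\lambda_i)$, where the $\lambda_i$ are the eigenvalues of $\widetilde R_{\theta_0}^{-1}R_{\theta_0}$. It tends to zero because $\sum_i(\lambda_i-1)^2\le C\|R_{\theta_0}-\widetilde R_{\theta_0}\|_F^2$. In case (b), we condition on $\overline Y$. By convexity, the divergence is at most $(2\tau^2)^{-1}\sum_i\E(\overline Y(f_i)-\overline Y(\widetilde f_i))^2\le Cnb_n^2$.
\end{proof}

Under the hypotheses of \cite[Theorem~5.4]{RLB}, the absolute row sums of $R_\theta-\widetilde R_\theta$ and of its derivatives are $O(b_n)$, as in the proof of \cite[Lemma~5.1]{RLB}. Their Frobenius norms are thus $O(\sqrt n\,b_n)$. The proof of Lemma~\ref{lem:contain} then applies to the approximated inputs, and (a) holds if $\sqrt n\,b_n\to0$. The following example shows that this extra requirement cannot be weakened.

\begin{example}\label{ex:bias}
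Let $\HH=\R$, $K_\theta(f,g)=\theta(1-|f-g|/2)_+$, $\Theta=[1/2,2]$ and $\theta_0=1$. For even $n$, take the inputs $4j$ and $4j+1$, $1\le j\le n/2$. Approximate them by $4j$ and $4j+1+b_n$, where $0\le b_n\to0$. The hypotheses of \cite[Theorem~5.4]{RLB} hold, but $\sqrt n\,\widetilde M_n^{1/2}(\widetilde\theta_n-1)\Rightarrow\NN(0,1)$ only if $\sqrt n\,b_n\to0$.
\end{example}

\begin{proof}
The kernel is Lipschitz, compactly supported and linear in $\theta$. The observations form independent pairs with correlation $1/2$, so the hypotheses are immediate. The fitted correlation is $\varrho=(1-b_n)/2$, and $\widetilde M_n=1/2$. The estimator is the projection on $\Theta$ of $y^\top\widetilde R_1^{-1}y/n$. The latter is an average of $n/2$ independent and identically distributed variables, with bounded moments, variance tending to $1$, and mean
\[
m_n=\frac{1-\varrho/2}{1-\varrho^2}=1-\frac{b_n}3+O(b_n^2).
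\]
Hence $\sqrt{n/2}\,(\widetilde\theta_n-m_n)\Rightarrow\NN(0,1)$, and the claim follows.
\end{proof}

\section{Analytical examples}\label{sec:ex}

The first example shows that the limit zero in Condition~\ref{c:erg}(a) cannot be replaced by a small constant, even for the SE kernel and separated inputs. It also shows that the random normalization in Theorem~\ref{th:mixed} is needed.

\begin{example}[A mixed normal limit]\label{ex:mixed}
Let $K_\theta(f,g)=\theta_1e^{-\theta_2\|f-g\|^2}$ with $\Theta\subset(0,\infty)^2$, and let $(e_i)_{i\ge0}$ be orthonormal. Fix $m\ge1$. For $n=2mk$, take the inputs
\[
jn\,e_0+e_i\quad(1\le i\le k),\qquad jn\,e_0+\sqrt2\,e_i\quad(k<i\le2k),\qquad j=1,\dots,m .
\]
Then $\limsup n^{-2}\|R_\theta\|_F^2\le\theta_1^2/m$. At every interior $\theta_0$, Conditions~\ref{c:smooth} to~\ref{c:id} and the limits~\eqref{eq:student} hold, while~\eqref{eq:clt} fails.
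\end{example}

\begin{proof}
Up to entries that are $O(e^{-cn^2})$ together with their derivatives, $R_\theta$ is block diagonal with $m$ equal blocks. This gives the first claim, and it suffices to carry out the remaining estimates for $m=1$. Then
\[
R_\theta=\theta_1(D+vv^\top),\qquad D=\operatorname{diag}(1-v_i^2),
\]
where $v_i=e^{-\theta_2}$ for $i\le k$ and $v_i=e^{-2\theta_2}$ for $i>k$. Conditions~\ref{c:smooth} and~\ref{c:eig} are clear. The two diagonal values of $\theta_1D$ have ratio $1+e^{-2\theta_2}$, so they determine $\theta$ in a Lipschitz way. Thus $R_\theta-R_{\theta_0}$ differs by a matrix of rank at most two from a diagonal matrix with $k$ entries of modulus at least $c|\theta-\theta_0|$. Lemma~\ref{lem:sv} gives Condition~\ref{c:id}.

With $\bar v=v/\sqrt n$, we have
\[
\theta_1R_\theta^{-1}=D^{-1}-\frac{D^{-1}\bar v\bar v^\top D^{-1}}{n^{-1}+\bar v^\top D^{-1}\bar v}.
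\]
This is Lipschitz in $\theta$ for the operator norm, uniformly in $n$. Hence~\eqref{eq:stable} holds, and so does~\eqref{eq:student}.

Finally, at $\theta=\theta_0$, let $a=R_\theta^{-1/2}v$ and $b=R_\theta^{-1/2}\partial_2v$. Then $|a|^2\to1/\theta_1$ and $|b|^2\le Cn$. The ratio $\partial_2v_i/v_i$ equals $-1$ on one half of the indices and $-2$ on the other. So the component $u$ of $\partial_2v$ orthogonal to $v$ satisfies $|u|^2\ge cn$, and
\[
|b|^2\ge\frac{(u^\top\partial_2v)^2}{u^\top R_\theta u}\ge cn .
\]
The matrix $R_\theta^{-1/2}\,\partial_2R_\theta\,R_\theta^{-1/2}$ equals $\theta_1(ab^\top+ba^\top)$ up to a term of bounded operator norm. Its operator and Frobenius norms are therefore both of order $\sqrt n$. It is a multiple of $A(h)$ for some unit vector $h$, so $\sup_{|h|=1}\|A(h)\|_\op\ge c$. By Theorem~\ref{th:mixed}(i), \eqref{eq:clt} fails.
\end{proof}

The second example shows that Theorem~\ref{th:mixed}(ii) cannot be strengthened to convergence at every $\theta_0$. It also shows that Condition~\ref{c:erg}(a) is needed on a neighborhood of $\theta_0$, since here $R_{\theta_0}=I$.

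\begin{example}[An exceptional parameter]\label{ex:exception}
Take distinct inputs, $K_\theta(f,g)=(1+\theta)\mathbf 1_{\{f=g\}}+a\theta^2$, $\Theta=[-1/2,1/2]$ and $\theta_0=0$. Conditions~\ref{c:smooth} to~\ref{c:id} hold. If the constant $a$ is large, then~\eqref{eq:clt} and the $\chi^2_1$ limit in~\eqref{eq:student} both fail.
\end{example}

\begin{proof}
The eigenvalues of $R_\theta$ are $1+\theta$, with multiplicity $n-1$, and $1+\theta+an\theta^2$. The eigenvectors do not depend on $\theta$. Conditions~\ref{c:smooth} and~\ref{c:eig} are clear, Lemma~\ref{lem:sv} gives Condition~\ref{c:id}, and $M_n=1/2$. The process $n(\LL_n(0)-\LL_n(u/\sqrt n))$ converges in law, uniformly on compact sets, to
\[
\sqrt2\,u\zeta_1-\frac{u^2}2-\ln(1+au^2)+\frac{au^2}{1+au^2}\,\zeta_2^2,
\]
where $\zeta_1,\zeta_2$ are independent standard normal variables. On the event $|\zeta_2|\le1$, the sum of the last two terms is nonpositive. It tends to $-\infty$ as $a\to\infty$, uniformly for $u$ away from zero. On this event, whose probability exceeds $2/3$, the maximum and the maximizers of the limit therefore tend to zero as $a\to\infty$.

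By Theorem~\ref{th:cons}, $\sqrt n\,\ml$ is tight. Hence, for $a$ large and then $n$ large, both $\sqrt n\,|\ml|$ and the likelihood ratio statistic are below $1/100$ with probability at least $1/2$. This excludes both limits.
\end{proof}

\section{Conclusions}\label{sec:concl}

The increasing-domain theory of the ML estimator does not depend on summable covariances or on a finite effective dimension of the inputs. Smoothness, a lower bound on the eigenvalues and identifiability give the rate $\sqrt n$. The usual normal limit holds up to the sharp threshold $\|R_\theta\|_\op=o(n)$. Beyond it, confidence regions based on the observed information or on the likelihood ratio keep their nominal level, outside a set of parameters of vanishing measure.

We have retained Condition~\ref{c:eig}, and Condition~\ref{c:id} excludes parameters that can only be estimated at a rate slower than $\sqrt n$. A natural next step is to allow such parameters for general kernels and designs.

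\section*{Appendix A: Proof of Lemmas in Section~\ref{sec:cond}}

\begin{proof}[Proof of Lemma~\ref{lem:contain}]
Conditions~\ref{c:smooth} and~\ref{c:eig} are immediate. By \cite[Lemmas~4.2, 4.3 and~4.7]{RLB}, the absolute row sums of $R_\theta$ and of its derivatives up to order three are bounded. These matrices thus have operator norm $O(1)$ and Frobenius norm $O(\sqrt n)$. This gives Condition~\ref{c:erg}(a). By~\eqref{eq:bhat}, it also gives $\DD_n(\theta)\ge c\|R_\theta-R_{\theta_0}\|_F^2$.

The $p\times p$ matrices $(n^{-1}\tr(\partial_kR_{\theta_0}\partial_lR_{\theta_0}))_{k,l}$ are bounded, and \cite[Condition~3.6]{RLB} says that all their limit points are positive definite. For $t=\theta-\theta_0$, Taylor's formula then gives $\|R_\theta-R_{\theta_0}\|_F\ge\sqrt n\,(c|t|-C|t|^2)$. This proves Condition~\ref{c:id} for $|t|\le\alpha$, with $\alpha$ small. For $|t|\ge\alpha$, \cite[Condition~3.5]{RLB} states that $\|R_\theta-R_{\theta_0}\|_F^2\ge cn$, which suffices since $\Theta$ is bounded.
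\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:sv}]
Let $m=\lceil\beta n/3\rceil$, so that $3m-2\le\lceil\beta n\rceil$. In the notation of~\eqref{eq:bhat}, $R_\theta-R_{\theta_0}=G^{1/2}WG^{1/2}$. Applying the inequality $\sigma_{i+j-1}(XX')\le\sigma_i(X)\sigma_j(X')$ twice gives
\[
\beta|\theta-\theta_0|\le\sigma_m(G)\,\sigma_m(W)\le\frac{\tr G}m\,\sigma_m(W)\le C\sigma_m(W).
\]
Hence $4\DD_n(\theta)\ge m\,\sigma_m(W)^2\ge cn|\theta-\theta_0|^2$.
\end{proof}

\section*{Appendix B: Proof of Lemmas in Section~\ref{sec:main}}

We denote by $\mathbf e_1,\dots,\mathbf e_p$ the canonical basis of $\R^p$.

\begin{proof}[Proof of Lemma~\ref{lem:compare}]
If $\vartheta\pm t\in\Theta$, then positivity, \eqref{eq:trivial} and Condition~\ref{c:eig} give
\[
R_{\vartheta+t}\preceq R_{\vartheta+t}+R_{\vartheta-t}\preceq2R_\vartheta+Cn|t|^2I\preceq C(1+n|t|^2)R_\vartheta .
\]
Choose $r>0$ such that $\Theta$ contains the closed $2r$-neighborhood of $\Theta'$. If $|\theta-\theta'|\le r$, we obtain the first two inequalities by taking $\vartheta=\theta'$ and then $\vartheta=\theta$. Otherwise $\omega\ge nr^2$, and they follow from the bounds $cI\preceq R_\vartheta\preceq CnI$, which hold on $\Theta$.

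Similarly, $0\preceq R_{\theta'\pm\mathbf e_k/\sqrt n}\preceq R_{\theta'}\pm n^{-1/2}\partial_kR_{\theta'}+CI$. Hence $\|R_{\theta'}^{-1/2}\,\partial_kR_{\theta'}\,R_{\theta'}^{-1/2}\|_\op\le C\sqrt n$. The third inequality follows from $\partial_k(R^{-1})=-R^{-1}(\partial_kR)R^{-1}$ and Condition~\ref{c:eig}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:max}]
Put $X_h=Z_h^{1/(2p)}$. Given $h,h'\in\mathcal S$, let $\phi_s$ be the centered Gaussian density with covariance $\Gamma=(1-s)\Gamma_h+s\Gamma_{h'}$. Under $\phi_s$, the score $\partial_s\ln\phi_s$ has the law of $\frac12q(\Gamma^{-1/2}(\Gamma_{h'}-\Gamma_h)\Gamma^{-1/2})$. Minkowski's inequality and~\eqref{eq:chaos} give
\[
\|X_h-X_{h'}\|_{L^{2p}(\PP)}=\big\|\phi_0^{1/(2p)}-\phi_1^{1/(2p)}\big\|_{L^{2p}(\R^n)}\le\int_0^1\Big(\int|\partial_s\ln\phi_s|^{2p}\phi_s\Big)^{1/(2p)}ds\le C_pL|h-h'| .
\]
Let $\varepsilon=e^{-b/(2p)}$. For $k\ge0$, let $\mathcal V_k$ be a maximal $\rho\varepsilon2^{-k}$-separated subset of $\mathcal S$. It has at most $(3\cdot2^k/\varepsilon)^p$ points. For $k\ge1$, link each point of $\mathcal V_k$ to a nearest point of $\mathcal V_{k-1}$. Let $\Delta$ be the sum over $k$ of the largest absolute increment of $X$ along the links of level $k$. By continuity, $\sup_{\mathcal S}X\le\max_{\mathcal V_0}X+\Delta$. Moreover,
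\[
\|\Delta\|_{L^{2p}(\PP)}\le\sum_{k\ge1}(3\cdot2^k/\varepsilon)^{1/2}\,C_pL\rho\varepsilon2^{1-k}\le C_pL\rho\,\varepsilon^{1/2}.
\]
By Markov's inequality, $\PP(\Delta\ge1/2)\le C_p(L\rho)^{2p}\varepsilon^p$ and $\PP(\max_{\mathcal V_0}X\ge1/2)\le(3/\varepsilon)^p2^pe^{-b}$. Since $\varepsilon^p=e^{-b/2}$, the lemma follows.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:lamn}]
\emph{Step 1: regularity.} Let $\ell[\Sigma]$ be the log-likelihood ratio of $\NN(0,\Sigma)$ to $\NN(0,I)$ at $z$. Then
\[
-2\ell[\Sigma]=\Psi(\Sigma)+q(\Sigma^{-1}-I),\qquad\Psi(\Sigma)=\ln\det\Sigma+\tr(\Sigma^{-1}-I),
\]
and $\nabla\Psi(\Sigma)=\Sigma^{-2}(\Sigma-I)$. Consider the convex set $\{\Sigma\succeq cI,\ \|\Sigma-I\|_F\le C\}$, equipped with the Frobenius norm. On this set, the first three derivatives of $\Psi$ and of $\Sigma\mapsto\Sigma^{-1}$ are bounded independently of $n$. By Lemma~\ref{lem:compare} and~\eqref{eq:taylor}, $\Sigma_h$ stays in such a set when $h$ ranges over a ball.

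Together with~\eqref{eq:chaos}, this has two consequences. First, a change of $\Sigma_h$ by $o(1)$ in Frobenius norm changes $\ell[\Sigma_h]$ by $o_\PP(1)$. Second, $\ell_n(h)$ and its derivatives up to order three are bounded in $L^{2p}(\PP)$, uniformly on balls. On a ball of $\R^p$, the Sobolev space $W^{3,2p}$ embeds compactly in $C^2$. The function in (i) is therefore tight in $C^2$, and it suffices to prove its convergence for each fixed $h$.

\emph{Step 2: expansion.} Fix $h$ and omit it from $S$ and $N$. By~\eqref{eq:taylor} and~\eqref{eq:structure}, the matrix
\[
\Sigma^\circ=(I+N)(I+S)(I+N)^\top
\]
satisfies $\|\Sigma^\circ-\Sigma_h\|_F\to0$. Since $N^2=0$, we have $\det(I+N)=1$ and $(I+N)^{-1}=I-N$. With $V=(I+S)^{-1}-I$, we get
\[
-2\ell[\Sigma^\circ]=\Psi(I+S)+q(V)-2z^\top Nz+|Nz|^2-2z^\top VNz+(Nz)^\top V(Nz).
\]
The matrix $V$ commutes with $P$, so $\tr(VN)=0$. As $\|V\|_\op\to0$ and $\|N\|_F$ is bounded, the last two terms are $o_\PP(1)$. Expanding in the eigenvalues of $S$ gives $\Psi(I+S)=\frac12\|S\|_F^2+o(1)$ and $\|V+S\|_F\to0$. Since $q(A(h))=q(S)+2z^\top Nz$, we obtain $\ell_n(h)=h^\top\xi_n-\frac12h^\top J_nh+o_\PP(1)$.

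By Theorem~\ref{th:cons}, $\hh$ is tight, so $\nabla\ell_n(\hh)=0$ with probability tending to one. The convergence in $C^2$ then gives $J_n\hh=\xi_n+o_\PP(1)$. This proves (i).

\emph{Step 3: the joint law of $\xi_n$ and $J_n$.} Fix $h$ and a symmetric $p\times p$ matrix $U$, and put
\[
X=\tfrac12(N+N^\top)+\sum_{k,l}U_{kl}\,N(\mathbf e_k)^\top N(\mathbf e_l).
\]
Then $h^\top\xi_n+\tr(UJ_n)=\tr U+q(X+S/2)$. The norm $\|X\|_F$ is bounded. Also $\tr(XS)\to0$, because $\tr(NS)=0$ and the sum over $k,l$ has bounded nuclear norm.

For any symmetric $X'$ we have $\E e^{iq(X')}=\exp\tr\psi(X')$, where $\psi(x)=-ix-\frac12\ln(1-2ix)$. This function satisfies $|\psi'(x)+2x|\le4x^2$ on $\R$. Hence
\[
\tr\psi(X+S/2)-\tr\psi(X)=\frac12\int_0^1\tr\big(\psi'(X+sS/2)\,S\big)\,ds=-\frac14\|S\|_F^2+o(1).
\]
Conditionally on $Qz$, the matrix $J_n$ is constant and $z^\top Nz\sim\NN(0,|Nz|^2)$. Using this to compute $\E e^{iq(X)}$, we find
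\[
\E\,e^{ih^\top\xi_n+i\tr(UJ_n)}=\E\,e^{-h^\top J_nh/2+i\tr(UJ_n)}+o(1).
\]
Along any subsequence with $J_n\Rightarrow J$, it follows that $(\xi_n,J_n)\Rightarrow(J^{1/2}\zeta,J)$, with $\zeta$ as stated. Uniform integrability gives $\E J=I_p$.

\emph{Step 4: nondegeneracy.} By~\eqref{eq:hD}, $\E e^{\ell_n(h)/2}=e^{-\DD_n(\theta(h))}\le Ce^{-c|h|^{2/3}}$. Fatou's lemma gives
\[
\E\,e^{-h^\top Jh/8}=\E\,e^{h^\top J^{1/2}\zeta/2-h^\top Jh/4}\le Ce^{-c|h|^{2/3}} .
\]
Integrating over $h\in\R^p$ yields $\E(\det J)^{-1/2}<\infty$. Thus $J$ is almost surely invertible, and (ii) follows from (i) and the continuous mapping theorem.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:rigid}]
Let $\Theta'$ be a closed cube in the interior of $\Theta$, with sides parallel to the axes. Fix $k\le p$ and $\delta>0$. We call $\theta$ \emph{bad} if $\|\partial_k(R_\theta^{-1})\|_\op>\delta\sqrt n$. A \emph{window of length $H$} is a segment $\{\theta^*+s\mathbf e_k/\sqrt n:0\le s\le H\}$ with $\theta^*\in\Theta'$. Distances in a window are measured in the coordinate $s$. Steps 1 and 2 prove the following claim.

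\smallskip
\emph{There are $m$ and $L$ such that, for every $H$ and all large $n$, no window of length $H$ contains $m$ bad points at mutual distances at least $L$.}
\smallskip

\emph{Step 1: two bad points with similar directions.} Let $\eta\in(0,1)$ and $L\ge1$ be constants to be chosen, and let $m$ be large in terms of $\eta$. Suppose that, for some $H$, such bad points $s_1,\dots,s_m$ exist along a subsequence. Write $R(s)=R_{\theta^*+s\mathbf e_k/\sqrt n}$. For each $i$, there is a unit vector $v_i$ such that $w_i=R(s_i)^{-1}v_i$ satisfies
\begin{equation}\label{eq:bad}
|w_i^\top R'(s_i)w_i|>\delta,\qquad|w_i|\le C,\qquad w_i^\top R(s_i)w_i\le C .
\end{equation}
By~\eqref{eq:trivial}, the matrix $D=R''(0)/2$ has $\|D\|_F\le C$. The spectral projector $\Pi$ for its eigenvalues of modulus greater than $\eta$ thus has rank at most $C/\eta^2$. The vectors $\Pi w_i$ lie in a ball of bounded radius and dimension. If $m$ is large in terms of $\eta$, there are therefore $i\ne j$ with $|\Pi(w_j-w_i)|^2\le\eta$. For this pair,
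\begin{equation}\label{eq:close}
|(w_j-w_i)^\top D(w_j-w_i)|\le C\eta .
\end{equation}
The constants in~\eqref{eq:bad} and~\eqref{eq:close} do not depend on $H$, $L$ or $\eta$.

\emph{Step 2: a nonnegative quartic.} Let $\tau=s_j-s_i$, so that $L\le|\tau|\le H$. Define
\[
w(x)=(1-x/\tau)\,w_i+(x/\tau)\,w_j,\qquad\varphi_n(x)=w(x)^\top R(s_i+x)\,w(x)\ge0 .
\]
Any compact set of $\R$ lies in the domain of $\varphi_n$ for large $n$. By Lemma~\ref{lem:compare} and~\eqref{eq:bad}, the quantities $w_i^\top R(s_i+x)w_i$ and $w_j^\top R(s_i+x)w_j$ are bounded in $n$ on compact sets. So the same is true of $\varphi_n$.

Since $\|R'''\|_\op\le C/\sqrt n$, replacing $R$ by its quadratic Taylor polynomial at $0$ changes $\varphi_n$ by $o(1)$ in $C^1$ on compact sets. The result is a polynomial of degree at most four, in which the coefficient of $x^4$ is $\tau^{-2}(w_j-w_i)^\top D(w_j-w_i)$. Being bounded on compact sets, these polynomials have bounded coefficients. Along a further subsequence, $\tau$ converges to a limit, still denoted $\tau$, and $\varphi_n$ converges in $C^1$ on compact sets to a polynomial $\varphi$ of degree at most four.

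The polynomial $\varphi$ is nonnegative on the whole real line. Hence $\varphi=|g|^2$ for some complex polynomial $g(x)=g_0+g_1x+g_2x^2$. By~\eqref{eq:bad}, $|g(0)|\le C$ and $|g(\tau)|\le C$. By~\eqref{eq:close}, $|g_2|^2\le C\eta/\tau^2$. Therefore
\[
|g_1|=\Big|\frac{g(\tau)-g(0)}\tau-g_2\tau\Big|\le C\Big(\frac1L+\sqrt\eta\Big),\qquad|\varphi'(0)|\le2|g_0||g_1|\le C\Big(\frac1L+\sqrt\eta\Big).
\]
On the other hand, $\varphi_n'(0)=w_i^\top R'(s_i)w_i+2v_i^\top(w_j-w_i)/(s_j-s_i)$, so $|\varphi'(0)|\ge\delta-C/L$. We conclude that $\delta\le C(1/L+\sqrt\eta)$, with $C$ independent of $H$, $L$ and $\eta$. This is false for $L$ large and $\eta$ small, and the claim is proved.

\emph{Step 3: conclusion.} By the claim, the bad points of a window are covered by $m$ intervals of length $2L$. Cover each line of $\Theta'$ in the direction $\mathbf e_k$ by consecutive windows. By Fubini's theorem, the upper limit of the measure of the bad points of $\Theta'$ is at most $CmL/H$. As $H$ is arbitrary, this measure tends to zero. Since $\delta$ is arbitrary and $n^{-1/2}\|\partial_k(R_\theta^{-1})\|_\op$ is bounded by Lemma~\ref{lem:compare}, we obtain
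\[
\int_{\Theta'}n^{-1/2}\|\partial_k(R_\theta^{-1})\|_\op\,d\theta\to0 .
\]
By a finite covering, this holds for every compact subset $\Theta'$ of the interior of $\Theta$. Integrating along segments, we deduce that $\int_{\Theta'}\|R_{\theta+u/\sqrt n}^{-1}-R_\theta^{-1}\|_\op\,d\theta\to0$ for each $u\in\R^p$.

By a diagonal extraction, every subsequence has a further subsequence along which the integrand tends to zero for almost every interior $\theta$ and all $u\in\mathbb Q^p$. By Lemma~\ref{lem:compare}, the integrand is Lipschitz in $u$ on balls, uniformly for large $n$. This gives~\eqref{eq:stable} at almost every interior point. The boundary of the convex set $\Theta$ has measure zero, so the proof is complete.
\end{proof}

\end{document}
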